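\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Pro}[Thm]{Problem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\kk}{\Bbbk}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vst}{V^{\mathrm{st}}_{d,n}}

\title{Binary-Valued Hidden Markov Models\\ Are Not Defined in Bounded Degree}
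\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probabilities that hidden Markov processes on $d$ hidden states assign to strings of length $n$ determine an algebraic variety. It has been expected that, for fixed $d$, this variety is defined by equations whose degree does not depend on $n$, as is the case when the parameters may vary with time. We show that this fails, already for binary-valued stationary processes. For $d\ge 19$ and $n\ge 6d$, every system of defining equations contains one of degree at least $(5n/6)^{\max\{1,\,d/6-5\}}$. For $d\ge30$ the bound persists when inequalities are allowed. The proof identifies an affine linear section of the variety as the cone over the dual of a Fermat hypersurface, whose degree is almost $n$ and whose number of variables is proportional to $d$.
\end{abstract}

\section{Introduction}

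Hidden Markov processes (HMPs) were among the first latent variable models studied in algebraic statistics. The basic task is to describe their \emph{invariants}, the polynomial relations among the probabilities of strings. Fix a finite alphabet $\Sigma$ with $|\Sigma|\ge2$, a number $d$ of hidden states and a string length $n$. The invariants cut out a variety $V_{\cH_d,n}\subset\C^{\Sigma^n}$. Its dimension is constant for $n\ge 2d-1$, so one hopes that longer strings bring no essentially new equations.

For a variety $Z$, let $\delta(Z)$ be the least integer such that $Z$ is the common zero set of polynomials of degree at most $\delta(Z)$. Every generating set of the ideal of $Z$ contains a polynomial of degree at least $\delta(Z)$.

\begin{Pro}[Bounded Degree]\label{pro}
For fixed $d$ and $\Sigma$, is $\delta(V_{\cH_d,n})$ bounded as $n\to\infty$?
\end{Pro}

The problem goes back to the computations of Bray and Morton \cite{BM}. They led to the expectation, known as the Bray--Morton--Sturmfels conjecture, that quadrics suffice for long strings; see \cite{CMS} for a variant with arbitrary matrix size. Sch\"onhuth conjectured that the closely related finitary variety is cut out by the $(d+1)$-minors of a Hankel matrix \cite[Conj.~3.5]{S09}. He also proposed, as a route to Conjecture~11.9 of \cite{BM}, that generators for length $n+1$ arise from those for length $n$ by linear substitutions once $n$ is large \cite[Rem.~4.3]{S09}. Each of these statements would bound the degree.

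In \cite{S11}, Sch\"onhuth showed that for $|\Sigma|=2$ and $n\ge 2d-1$ the hidden Markov variety equals the finitary variety. He identified its ideal as a quotient $\operatorname{rad} I_{d+1,n}:J_{d,n}$, where $I_{d+1,n}$ and $J_{d,n}$ are generated by Hankel minors of sizes $d+1$ and $d$. Computations of Hauenstein, reported in \cite{S11,Cr}, show that the minors alone do not suffice for $d=2$, $n=4$. In that case Critch \cite{Cr} found generators of degrees two and three. Further invariants were obtained through matrix product states \cite{CM,NV}. This work leaves open which degrees the quotient operation introduces in general.

For the neighboring models the answer to Problem~\ref{pro} is yes. If the transition and emission matrices may change with time, one has a general Markov model on a tree, and the degrees of the generators are bounded by work of Allman and Rhodes \cite{AR} and Draisma and Kuttler \cite{DK09}; see also \cite{DK14}. If the hidden state never changes, one has a mixture of i.i.d.\ processes, and the degrees are bounded by a theorem of Sam \cite{Sam}.

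We show that for HMPs the answer is no. The result does not depend on which of the usual versions of the model one takes. These give a chain of varieties
\begin{equation}\label{eq.chain}
\Vst\;\subset\; V_{\cH_d,n}\;\subset\; V_{\cM_d,n}\;\subset\; W_{d,n},
\end{equation}
belonging to stationary HMPs, HMPs, finitary processes and unconstrained products of $d\times d$ matrices with boundary vectors. Definitions are in section~\ref{sec.models}. Put
\[
\Delta(d,n):=(5n/6)^{\max\{1,\;d/6-5\}}.
\]

\begin{Thm}\label{t.main}
Let $|\Sigma|\ge2$, $d\ge19$ and $n\ge6d$. Every variety $Z$ with $\Vst\subset Z\subset W_{d,n}$ satisfies $\delta(Z)\ge\Delta(d,n)$. For the hidden Markov variety,
\[
\Delta(d,n)\;\le\;\delta(V_{\cH_d,n})\;\le\;(2n)^{d^2+d(|\Sigma|-1)}.
\]
\end{Thm}

The upper bound is a standard consequence of B\'ezout's theorem. So the necessary degree grows polynomially in $n$, with an exponent that tends to infinity with $d$. For $n=6d$ it is $2^{\Omega(n\log n)}$, which exceeds every polynomial in the number of indeterminates. For each $d\ge19$, no family of quadrics or of minors of bounded size defines all the varieties, and lifting by linear substitutions fails for infinitely many $n$.

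The lower bound comes from an exact description of a linear section. For $h,\nu\ge2$ let
\[
D_{h,\nu}:=\{(z_1^{\nu-1},\dots,z_h^{\nu-1})\mid z\in\C^h,\ z_1^\nu=z_2^\nu+\dots+z_h^\nu\}.
\]
Up to the sign of one coordinate, this is the cone over the projective dual of a Fermat hypersurface. Its degree is $\nu(\nu-1)^{h-2}$; see \cite{GKZ}.

\begin{Thm}\label{t.section}
Let $|\Sigma|\ge2$, $d\ge19$ and $n\ge6d$. There are integers $h\ge\max\{2,d/6-4\}$ and $\nu\ge 5n/6+1$ and an injective affine map $\C^h\to\C^{\Sigma^n}$, $\kappa\mapsto q_\kappa$, such that
\[
q_\kappa\in\Vst\iff q_\kappa\in W_{d,n}\iff\kappa\in D_{h,\nu}.
\]
\end{Thm}

The section can be chosen to pass through the probability simplex, so the high degrees are needed for actual distributions.

\begin{Cor}\label{c.dist}
Let $|\Sigma|=2$, $d\ge19$ and $n\ge6d$.
\begin{enumerate}
\item[(a)] There is a strictly positive probability distribution on $\Sigma^n$ that satisfies all invariants of degree less than $\Delta(d,n)$ but does not lie in $V_{\cH_d,n}$. Its marginals on the first and on the last $n-1$ positions are those of a stationary HMP on fewer than $d$ states.
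\item[(b)] Let $d\ge30$. Every finite Boolean combination of polynomial equations and inequalities that describes the probability distributions in $V_{\cH_d,n}$ involves a polynomial of degree at least $\Delta(d,n)$.
\end{enumerate}
\end{Cor}

Part (b) should be compared with \cite[Sec.~6.2]{S11}. There the \emph{image} of the finitary parametrization is described by the vanishing and non-vanishing of minors of size at most $d+1$. No comparable description exists for the closure of this image.

\paragraph{Short Summary of Contributions.}
\begin{itemize}
\item We answer Problem~\ref{pro} negatively for all alphabets and all $d\ge19$. We know of no earlier lower bound for $\delta(V_{\cH_d,n})$ that grows with $n$.
\item We show that the degree is at least $n^{\Omega(d)}$, even for descriptions by inequalities.
\item We give a method for proving that a point lies outside the variety when no invariant of low degree can detect this. It recovers the spectrum and eigenvectors of an arbitrary approximating family from its limit.
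\end{itemize}

\paragraph{Organization of Chapters.}
Section~\ref{sec.models} defines the models and provides generic parametrizations. Section~\ref{sec.family} constructs the points $q_\kappa$. Section~\ref{sec.degen} shows that $q_\kappa\in\Vst$ for $\kappa\in D_{h,\nu}$. Section~\ref{sec.spectra} brings any family that approximates $q_\kappa$ into a normal form. Section~\ref{sec.inv} derives the Fermat equation from this normal form and proves the results above.

\paragraph{Major Notation.}
Unless stated otherwise, $\Sigma=\{0,1\}$. Let $\LL$ be the complex vector space with basis $\Sigma$. We call its elements \emph{letters}, and we call the elements of its tensor power $\LL^j$ \emph{words} of length $j$. Tensor products are written as concatenations. A point of $\C^{\Sigma^n}$ is a linear form on $\LL^n$.

We use the basis $e,b$ of $\LL$, where $e$ is the formal sum of the two symbols and $b$ is the symbol $1$. Inserting $e$ at a position marginalizes that position. The linear form $\beta$ on $\LL$ is given by $\beta(e)=0$, $\beta(b)=1$. Anything indexed by a letter depends linearly on it. For matrices $T_c$ we put $T_{c_1\cdots c_j}=T_{c_1}\cdots T_{c_j}$ and extend linearly to words. Linear forms are row vectors.

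\section{Models}\label{sec.models}

\subsection{Varieties}

\begin{Def}
Let $\Sigma$ be any alphabet. A $d$-dimensional \emph{triple} $(x,T,y)$ consists of a row vector $x$, matrices $T_c$ for $c\in\Sigma$, and a column vector $y$, all of size $d$. Its \emph{point} is $(xT_wy)_{w\in\Sigma^n}$. The varieties in \eqref{eq.chain} are the Zariski closures of the points of the following triples.
\begin{itemize}
\item $W_{d,n}$: all complex triples.
\item $V_{\cM_d,n}$: those with $y=\one$, the all-ones vector, and $M\one=\one$, where $M=\sum_{c\in\Sigma}T_c$.
\item $V_{\cH_d,n}$: those for which in addition $T_c=O_cM$, with diagonal matrices $O_c$ that sum to the identity.
\item $\Vst$: those for which in addition $x,M,O_c$ are nonnegative, $x\one=1$ and $xM=x$.
\end{itemize}
We call triples of the last kind \emph{stationary HMP triples}. Such a triple is \emph{positive} if $x$, $M$ and the diagonals of the $O_c$ are strictly positive.
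\end{Def}

For the binary alphabet, let $\cF_d$ be the variety of complex triples with
\[
xT_e=x,\qquad T_ey=y,\qquad xy=1.
\]
The next lemma is the stationary form of the coincidence $V_{\cH_d,n}=V_{\cM_d,n}$ from \cite{S11}. We use the diagonalization from the algorithm of that paper.

\begin{Lem}\label{l.dense}
The variety $\cF_d$ is irreducible, and the conjugates of positive stationary HMP triples are Zariski dense in it. In particular, the point of every triple in $\cF_d$ lies in $\Vst$.
\end{Lem}

\begin{proof}
The group $GL_d$ acts transitively on the pairs with $xy=1$, and for a fixed pair the conditions on $T$ are affine linear. So $\cF_d$ is irreducible. Consider the nonempty open subset on which $T_e$ is invertible with simple eigenvalue $1$, and $T_bT_e^{-1}$ has simple spectrum and cyclic vector $y$. In a suitably scaled eigenbasis of $T_bT_e^{-1}$ we have $y=\one$ and $T_b=OM$, with $M=T_e$ and $O$ diagonal. Moreover $x$ is a rational function of $M$. The pairs $(M,O)$ of positive stationary HMP triples are Zariski dense among all complex pairs with $M\one=\one$ and $O$ diagonal.
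\end{proof}

\subsection{Generic Parametrizations}

Let $\alpha$ be an indeterminate and $\kk$ an algebraic closure of $\C(\alpha)$. We call
\[
a:=e+\alpha b
\]
the \emph{generic letter}. Note that $\beta(a)=\alpha$.

\begin{Def}\label{d.adm}
Let $U=\bigoplus_iU_i$ be a complex vector space with $\dim U_i\ge2$ for all $i$, and let $B_c$, $c\in\LL$, be block diagonal endomorphisms of $U$. We call $B$ \emph{admissible} if
\begin{enumerate}
\item[(A1)] $B_e$ is invertible and diagonalizable;
\item[(A2)] the characteristic polynomial of $B_a$ on each $U_i$ is irreducible over $\C(\alpha)$;
\item[(A3)] no two of the $\dim U$ eigenvalues of $B_a$ in $\kk$ have their ratio in $\C$.
\end{enumerate}
\end{Def}

Suppose that $B_e$ has simple, nonzero spectrum on each block. Then every eigenvalue $\mu$ of $B_a$ expands as a power series in $\alpha$. We call $\mu'(0)/\mu(0)$ its \emph{slope}. In a blockwise eigenbasis of $B_e$, the slopes are the diagonal entries of $B_bB_e^{-1}$. If they are pairwise distinct, then (A3) holds.

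\begin{Lem}\label{l.base}
Let $m\ge2$, $2^{m-1}<N<2^m$ and $h\ge2$. There are a positive stationary HMP triple $(\pi,A,\one)$ of dimension $N$ and a real admissible $B$ on
\[
U=U_0\oplus\dots\oplus U_h\oplus U_{h+1},\qquad U_0=\dots=U_h=\C^2,\quad U_{h+1}=\C^N,
\]
such that $B=A$ on $U_{h+1}$, and both maps $w\mapsto A_w\one$ and $w\mapsto\pi A_w$ are injective on $\LL^{m-1}$ and surjective on $\LL^m$.
\end{Lem}

\begin{proof}
We ask that $A$ satisfy the rank conditions and (A2), and that $A_e$ have simple nonzero spectrum with distinct slopes. These conditions are open and invariant under conjugation. By Lemma~\ref{l.dense} it suffices to satisfy each of them somewhere in $\cF_N$.

There are $2^{m-1}$ strings in $e,b$ of length at most $m-1$ that do not end in $e$, counting the empty string $\epsilon$. Add $N-2^{m-1}$ strings of length $m$ that end in $b$, and use these $N$ strings as a basis. Let $T_e$ fix $\epsilon$. In all other cases, let $T_c$ for $c\in\{e,b\}$ send $w$ to $cw$ if this is a basis string, and to $0$ if not. Take $y=\epsilon$ and let $x$ be the coordinate of $\epsilon$. This triple satisfies the conditions on $w\mapsto T_wy$, and its transpose satisfies those on $w\mapsto xT_w$.

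Next take $T_e=\operatorname{diag}(1,\dots,N)$, with $x$ and $y$ the first unit vectors. If $T_b$ is a cyclic permutation matrix, then $T_a$ has characteristic polynomial $\prod_k(\mu-k)-\alpha^N$. This is irreducible by Eisenstein's criterion at $\mu-1$. If $T_b$ is generic, the slopes are distinct.

Finally, on $U_i$ for $0\le i\le h$ put
\[
B_e=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad B_b=\begin{pmatrix}\tau_i&1\\1&\tau_i\end{pmatrix}.
\]
The discriminant $1+4\alpha^2$ is not a square, so (A2) holds. The slopes are $\tau_i$ and $\tau_i/2$, so (A3) holds for generic real $\tau_i$.
\end{proof}

\section{A Family of Distributions}\label{sec.family}

\subsection{Dimensions}

\begin{Lem}\label{l.numbers}
For $d\ge19$ there are integers $m\ge4$ and $h\ge\max\{2,d/6-4\}$ such that $2m+8\le d$ and $N:=d-2h-3$ satisfies
\begin{equation}\label{eq.N}
2^{m-1}+h+2\le N<2^m.
\end{equation}
If $d\ge30$, one can take $h\ge3$.
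\end{Lem}

\begin{proof}
For $d=25,26$ take $m=h=4$. Otherwise let $k=2^{m-1}$ be the power of two with $2k-8<d\le4k-8$, and put $h=\lfloor(d-k-5)/3\rfloor$. The first inequality of \eqref{eq.N} is immediate. From $h\ge(d-k-7)/3$ we get $N\le(d+2k+5)/3\le2k-1$ and $h>(d-22)/6$. The remaining claims follow by inspecting $k=8$ (where $d\ge19$), $k=16$ (where $d\ge27$) and $k\ge32$ (where $d>k+24$).
\end{proof}

From now on we fix $d\ge19$, $n\ge6d$, the integers of Lemma~\ref{l.numbers} and the data of Lemma~\ref{l.base}. Then $\dim U=d-1$. We put
\begin{equation}\label{eq.nu}
\nu:=n-2m-2,\qquad\text{so that}\quad\nu\ge5d+6\quad\text{and}\quad\nu-1\ge 5n/6.
\end{equation}

For $0\le i\le h$ let $g_i$ be the first basis vector of $U_i$. Let $\ell_i$ be the first coordinate of $U_i$, regarded as a linear form on $U$. Put
\[
g:=-g_1+g_2+\dots+g_h,\qquad \ell:=\sum_{i=1}^h\ell_i,\qquad\ell_\kappa:=\sum_{i=1}^h\kappa_i\ell_i\quad(\kappa\in\C^h).
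\]

\subsection{Prefixes and Suffixes}

We now arrange that prefixes and suffixes of length $m+1$ give access to all coordinates. Let
\[
F_j=\{A_w\one\mid w\in\LL^j\},\qquad F'_j=\{\pi A_w\mid w\in\LL^j\},\qquad U'=U_0\oplus\dots\oplus U_h .
\]
The spaces $F_j$ and $F_j'$ increase with $j$, because $A_e\one=\one$ and $\pi A_e=\pi$. By \eqref{eq.N}, both $F_{m-1}$ and $F'_{m-1}$ have codimension at least $h+2$. So there are real linear maps
\begin{align*}
Q_c&:U'\oplus\C\to\C^N, & F'_{m-1}Q_c&=0, & \ker Q_e\cap\ker Q_b&=0,\\
R_c&:\C^N\to U', & R_cF_{m-1}&=0, & \operatorname{im}R_e+\operatorname{im}R_b&=U'.
\end{align*}

Since $N<2^m$, there is a real word $w_0\in\LL^m$, $w_0\ne0$, with $A_{w_0}\one=0$. Write $w_0=ew_e+bw_b$. The vectors $A_{w_e}\one$ and $A_{w_b}\one$ do not both lie in $F_{m-2}$. Otherwise injectivity on $\LL^{m-1}$ would give first $w_0=w'e$ and then $w'=0$. Hence there are real linear forms $\sigma_c$ on $\C^N$ that vanish on $F_{m-2}$ and for which
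\[
\sigma(cw):=\sigma_cA_w\one\quad(w\in\LL^{m-1})\qquad\text{satisfies}\qquad\sigma(w_0)=1 .
\]

For $u,w\in\LL^m$ and $c\in\LL$ define
\begin{align*}
(\sL,\sL_*)(uc)&:=(\pi A_uQ_c,\ \pi A_{uc})&&\in(U'\oplus\C)^*\oplus(\C^N)^*=U^*\oplus\C,\\
\sR(cw)&:=(R_cA_w\one+\sigma(w)B_cg,\ A_{cw}\one)&&\in U'\oplus\C^N=U.
\end{align*}
Here $\sL$ denotes the component in $U^*$ and $\sL_*$ the component in $\C$.

\begin{Lem}\label{l.ports}
The linear maps $(\sL,\sL_*)$ and $\sR$ on $\LL^{m+1}$ are surjective. Moreover $\sR(cw_0)=B_cg$ for all $c$.
\end{Lem}

\begin{proof}
On words that begin with $e$, the entry $\pi A_uQ_c$ vanishes and $\pi A_{uc}$ takes all values. On arbitrary words, $\pi A_uQ_c$ takes all values because $\ker Q_e\cap\ker Q_b=0$.

On words that end with $e$, the $U'$-component of $\sR$ vanishes and the other component takes all values. The map $w\mapsto A_w\one$ is still surjective on $\ker\sigma\subset\LL^m$, since we may subtract multiples of $w_0$. So the $U'$-component takes all values as well. The last claim is immediate.
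\end{proof}

\begin{Def}\label{d.q}
For $\kappa\in\C^h$, define $q_\kappa\in\C^{\Sigma^n}$ by
\begin{equation}\label{eq.q}
\begin{split}
q_\kappa(u\,c_1\cdots c_\nu\,w):={}&\sL(u)\,B_{c_1\cdots c_\nu}\,\sR(w)\\
&+\beta(c_1)\,\sL_*(u)\;\ell B_{c_2\cdots c_\nu}\sR(w)\\
&+\beta(c_{\nu-1})\beta(c_\nu)\;\sL(u)B_{c_1\cdots c_{\nu-2}}g_0\;\ell_\kappa\sR(w),
\end{split}
\end{equation}
where $u,w\in\LL^{m+1}$ and $c_1,\dots,c_\nu\in\LL$.
\end{Def}

The map $\kappa\mapsto q_\kappa$ is affine. It is injective by Lemma~\ref{l.ports} and (A1).

\begin{Rem}
The first term of \eqref{eq.q} occupies $d-1$ dimensions. It does not reveal the relative scales of the blocks, because rescaling a block can be absorbed into $\sL$. The other two terms live at opposite ends of the string and must share the one remaining dimension. We will see that this forces the $\kappa_i$ to be $(\nu-1)$-th powers of inverse scales. The word $w_0$ then imposes one additive relation, which is the Fermat equation.
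\end{Rem}

\section{Degenerations}\label{sec.degen}

\begin{Prop}\label{p.in}
If $\kappa\in D_{h,\nu}$, then $q_\kappa\in\Vst$.
\end{Prop}

\begin{proof}
Write $\kappa_i=z_i^{\nu-1}$ with $z_1^\nu=z_2^\nu+\dots+z_h^\nu$. By continuity we may assume that all $z_i\ne0$. For $t\in\C\setminus\{0\}$ put $\rho_0=t^{-2}$ and $\rho_i=(tz_i)^{-1}$ for $1\le i\le h$. Let $\Theta$ act on $U'\oplus\C$ by $\rho_i^{-\nu-1}$ on $U_i$ and by $t^{\nu-1}$ on $\C$.

Write the vectors of the $d$-dimensional space $U'\oplus\C\oplus\C^N$ as $(v_0,\dots,v_h,v_*,v)$. Define $T_c$ by giving the components of the image:
\begin{align*}
v_0^+&=\rho_0\,(B_cv_0+(R_cv)_0)+\rho_0^3\,\beta(c)\,v_*\,g_0,\\
v_i^+&=\rho_i\,(B_cv_i+(R_cv)_i)+(\sigma_cv)\,\ell_i(g)\,g_i\qquad(1\le i\le h),\\
v_*^+&=\beta(c)\sum_{i=1}^h\kappa_i\rho_i^{-1}\ell_iv_i,\\
v^+&=A_cv+Q_c\Theta(v_0,\dots,v_h,v_*).
\end{align*}
Let $x=(0,\pi)$ and $y=(0,\one)$. Since $\pi Q_c=0$, $R_c\one=0$ and $\sigma_c\one=0$, this triple lies in $\cF_d$. By Lemma~\ref{l.dense} it suffices to show that its point tends to $q_\kappa$ as $t\to0$.

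We follow $T_wy$ as $w$ grows to the left. For words of length less than $m$ we have $T_wy=(0,A_w\one)$. For $w\in\LL^m$ we have $T_wy=(\sigma(w)g,\,0,\,A_w\one)$. At length $m+j$ with $j\ge1$, rescale the components:
\[
\hat v_i=\rho_i^{-j}v_i\quad(0\le i\le h),\qquad\hat v_*=t^{j-2}v_* .
\]
For $w\in\LL^{m+1}$ we get $(\hat v_0,\dots,\hat v_h,v)=\sR(w)+O(t)$. At this length $\hat v_*=0$ holds \emph{exactly}, because
\[
\sum_{i=1}^h\kappa_i\rho_i^{-1}\ell_i(g)=t\,(-z_1^\nu+z_2^\nu+\dots+z_h^\nu)=0 .
\]
For $1\le j\le\nu$, as long as the rescaled components are bounded, the step from length $m+j$ to length $m+j+1$ reads
\begin{align*}
\hat v_0^+&=B_c\hat v_0+t^{j-2}\beta(c)\hat v_*g_0+O(t), & \hat v_i^+&=B_c\hat v_i+O(t)\quad(1\le i\le h),\\
\hat v_*^+&=\beta(c)\sum_{i=1}^hz_i^{\nu-j}\ell_i\hat v_i, & v^+&=A_cv+O(t).
\end{align*}
The term with $t^{j-2}$ vanishes for $j=1$, so the components do stay bounded. The same term tends to zero for $j\ge3$. For $j=2$ it picks up the value $\hat v_*$ produced by the first step, whose coefficients are $z_i^{\nu-1}=\kappa_i$. In the last step $j=\nu$, the coefficients $z_i^{\nu-j}$ equal $1$. For the word $c_1\cdots c_\nu w$ with $w\in\LL^{m+1}$ we therefore obtain
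\begin{align*}
(\hat v_0,\dots,\hat v_h,v)&\to\big(B_{c_1\cdots c_\nu}+\beta(c_{\nu-1})\beta(c_\nu)B_{c_1\cdots c_{\nu-2}}g_0\ell_\kappa\big)\sR(w),\\
\hat v_*&\to\beta(c_1)\,\ell B_{c_2\cdots c_\nu}\sR(w).
\end{align*}
At this length the rescaling is $\Theta$. On the other side, $xT_u=(0,\pi A_u)$ for $u\in\LL^m$, so $xT_{uc}=(\pi A_uQ_c\Theta,\ \pi A_{uc})$. Pairing the two sides gives \eqref{eq.q} in the limit.
\end{proof}

\section{Spectra}\label{sec.spectra}

In this section and in section~\ref{ssec.fermat} we assume that $q_\kappa\in W_{d,n}$ and $\kappa\neq0$. We must control every family that approximates $q_\kappa$, and not only those of the shape used above.

\subsection{Approximating Families}

We use the following standard fact, familiar from the theory of border rank \cite[Ch.~20]{BCS}. A point in the closure of the image of a complex polynomial map is the value at $t=0$ of the image of a point defined over $\C((t))$. So there is a $d$-dimensional triple $(x,T,y)$ over $\C((t))$ whose point is $q_\kappa+O(t)$.

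Let $K$ be the algebraically closed field of Puiseux series in $t$ over $\kk$. It carries the absolute value $|f|=2^{-\operatorname{ord}f}$, with valuation ring $\cO$ and maximal ideal $\fm$. For a vector or matrix, $|\cdot|$ is the maximum over its entries. A bar denotes reduction modulo $\fm$, and $f\equiv f'$ means $|f-f'|<1$. We write $U_\kk$, $U_\cO$, $U_K$ for extensions of scalars, and we allow letters and words to have coefficients in $\cO$.

By Lemma~\ref{l.ports}, we can choose prefixes $u\in\LL^{m+1}$ for which $(\sL,\sL_*)(u)$ runs through the standard basis of $U^*\oplus\C$. The corresponding rows $xT_u$ form a map $X:K^d\to U_K$ and one further row $x_*$. For $w\in\LL^{m+1}$ they satisfy
\begin{align}
X\,T_{c_1\cdots c_\nu}T_wy&\equiv\big(B_{c_1\cdots c_\nu}+\beta(c_{\nu-1})\beta(c_\nu)B_{c_1\cdots c_{\nu-2}}g_0\ell_\kappa\big)\sR(w),\label{eq.X}\\
x_*T_{c_1\cdots c_\nu}T_wy&\equiv\beta(c_1)\,\ell B_{c_2\cdots c_\nu}\sR(w).\label{eq.xstar}
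\end{align}
Composing a right inverse of $\sR$ with $w\mapsto T_wy$ gives a map $Y_0:U_K\to K^d$. Both congruences hold with $Y_0$ in place of $T_wy$ and the identity in place of $\sR(w)$.

For $-1\le j\le\nu$, let $\Lambda_j$ be the $\cO$-span of the vectors $T_wy$ with $w\in\LL^{m+1+j}$. Define
\[
r_j:\Lambda_j\to U_\kk,\qquad r_j(v)=B_a^{\,j-\nu}\;\overline{XT_a^{\,\nu-j}v}.
\]
Then $r_{j+1}T_a=B_ar_j$. From \eqref{eq.X} we read off
\begin{align}
r_2T_{cc'}Y_0&=B_{cc'}+\beta(c)\beta(c')g_0\ell_\kappa,\label{eq.r2}\\
r_{j+1}T_c&=B_cr_j\quad\text{and}\quad XT_wv\equiv B_wr_j(v)\qquad(j\ge2,\ v\in\Lambda_j,\ w\in\LL^{\nu-j}).\label{eq.bulk}
\end{align}
We also have $r_0(T_wy)=J\,\sR(w)$ and $r_0Y_0=J$, where
\[
J:=\mathrm{Id}+\alpha^2B_a^{-2}g_0\ell_\kappa .
\]
The map $J$ is unipotent and changes only the $U_0$-component of a vector. In particular $Y_0$ is injective, and $r_j$ is surjective for $j\ge0$.

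\subsection{Eigenvalues}

Let $\mu_s$, $s\in S$, be the $d-1$ eigenvalues of $B_a$, and let $\mathbf u_s\in U_\kk$ be corresponding eigenvectors.

\begin{Def}
An element $\lambda\in K$ has \emph{type} $s$ if $\lambda\ne0$ and its leading coefficient lies in $\C\mu_s$.
\end{Def}

By (A3), an element has at most one type. The difficulty is that $q_\kappa$ only gives information on words of one length, whereas the Cayley--Hamilton identity mixes lengths. The next lemma gets around this by trading the letter $a$ against the letter $e$.

\begin{Lem}\label{l.support}
Let $L\ge5d$. Suppose that $F:K^d\to U_K$, $v\in K^d$ and $v^\circ\in U_\kk$ satisfy
\[
FT_wv\equiv B_wv^\circ\qquad\text{for all }w\in\LL^L.
\]
If $\prod_{j=1}^k(T_a-\lambda_j)\,v=0$ with $k\le4$, then $v^\circ$ lies in the span of those $\mathbf u_s$ for which some $\lambda_j$ has type $s$. The transposed statement holds for row vectors.
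\end{Lem}

\begin{proof}
For a polynomial $\chi=\sum\chi_{il}\,\se^i\sa^l$ in commuting variables, put $\chi*v=\sum\chi_{il}T_e^iT_a^lv$. This vanishes if $\chi$ lies in the ideal generated by $\det(\se-T_e)$ and $\prod_j(\sa-\lambda_j)$.

If $\lambda_j=0$, let $\chi_j=\sa^d$. Otherwise let
\[
\chi_j=\prod_{\lambda^e}(\lambda_j\se-\lambda^e\sa),
\]
where $\lambda^e$ runs through the eigenvalues of $T_e$ with multiplicity. In both cases $\chi_j$ is congruent to $\lambda_j^d\det(\se-T_e)$ modulo $\sa-\lambda_j$. So the binary form $\chi=\prod_j\chi_j$, of degree $kd$, lies in the ideal above.

Divide each linear factor of $\chi$ by a power of $t$ so that it has absolute value $1$. The $\lambda^e$ are Puiseux series over $\C$. Hence each factor reduces to a nonzero multiple of $\se$, of $\sa$, or of $\lambda_j^{\mathrm{lead}}\se-c\,\sa$ with $c\in\C\setminus\{0\}$, where $\lambda_j^{\mathrm{lead}}$ is the leading coefficient. If no $\lambda_j$ has type $s$, it follows that
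\begin{equation}\label{eq.chi}
\bar\chi(\mu,\mu_s)\ne0\qquad\text{for all }\mu\in\C\setminus\{0\}.
\end{equation}

Fix such an $s$. By (A1) there is a left eigenvector $\zeta$ of $B_e$, with eigenvalue $\mu\neq0$, such that $\zeta\mathbf u_s\ne0$. Since $L-kd\ge d$, there is a binary form $\omega$ over $\kk$ of degree $L-kd$ with $\omega(\mu,\mu_s)=1$ and $\omega(\mu,\mu_{s'})=0$ for $s'\ne s$. Write $v^\circ=\sum_{s'} v^\circ_{s'}\mathbf u_{s'}$. The form $\omega\chi$ has degree $L$, so the hypothesis gives
\[
0=\zeta F\big((\omega\chi)*v\big)\equiv\bar\chi(\mu,\mu_s)\,(\zeta\mathbf u_s)\,v^\circ_s .
\]
By \eqref{eq.chi}, $v^\circ_s=0$. Transposition preserves admissibility, which gives the last claim.
\end{proof}

By \eqref{eq.nu} and \eqref{eq.bulk}, the lemma applies to $T_a^2v$ for $v\in\Lambda_j$ and $0\le j\le4$, with $F=X$ and $v^\circ=B_a^2r_j(v)$. Its conclusion therefore holds for $r_j(v)$.

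\begin{Lem}\label{l.spectrum}
The spectrum of $T_a$ consists of one eigenvalue $\lambda_s$ of each type $s\in S$ and one eigenvalue $\lambda$ without a type. There are $\rho_0,\dots,\rho_{h+1}\in K\setminus\{0\}$ such that $\lambda_s/\rho_i\equiv\mu_s$ whenever $\mu_s$ belongs to the block $U_i$.
\end{Lem}

\begin{proof}
Take $k\le4$ eigenvalues of $T_a$, counted with multiplicity, and an invariant subspace $E\subset K^d$ with exactly these eigenvalues. The image of $Y_0$ is a hyperplane. So $Y_0^{-1}(E)\cap U_\cO$ is a direct summand of $U_\cO$ of rank at least $k-1$. Its image under $r_0Y_0$ has dimension at least $k-1$, as $J$ is invertible. By Lemma~\ref{l.support}, at least $k-1$ types occur among the $k$ eigenvalues.

Suppose that at most $d-2$ types occur in the whole spectrum. Choose one representative of each type that occurs, and two further eigenvalues. These two, together with the representatives of their types, if any, are $k\le4$ eigenvalues with only $k-2$ types. This is impossible, so all $d-1$ types occur.

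Pick $\lambda_s$ of type $s$ for each $s$, and let $\lambda$ be the remaining eigenvalue. If $\lambda\ne0$, the leading coefficient of $\det T_a=\lambda\prod_s\lambda_s$ lies in $\C[\alpha]$, and so does $\prod_s\mu_s=\det B_a$. Hence the leading coefficient of $\lambda$ lies in $\C(\alpha)$. No $\mu_s$ lies in $\C(\alpha)$, by (A2) and $\dim U_i\ge2$. So $\lambda$ has no type.

The Galois group of $\kk$ over $\C(\alpha)$ acts coefficientwise on $K$ and permutes the eigenvalues of $T_a$. If it sends $\mu_s$ to $\mu_{s'}$, it sends $\lambda_s$ to the unique eigenvalue of type $s'$. By (A2) it is transitive on each block. So the leading term of $\lambda_s$ is $\rho_i\mu_s$, where $\rho_i$ is a complex multiple of a power of $t$ that depends only on the block.
\end{proof}

\subsection{A Normal Form}

Let $\rho$ be the endomorphism of $U_K$ that acts on the block $U_i$ by $\rho_i$.

\begin{Prop}\label{p.normal}
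There is an identification $K^d=U_K\oplus K$, with projection $P$ onto $U_K$, such that
\[
T_a=\begin{pmatrix}\rho\tilde B&0\\0&\lambda\end{pmatrix},\qquad T_e=\begin{pmatrix}*&*\\C&\lambda'\end{pmatrix}
\]
and the following hold.
\begin{enumerate}
\item[(i)] $\tilde B$ is block diagonal, $\tilde B\equiv B_a$, and $(\tilde B-\lambda\rho^{-1})^{-1}$ has entries in $\cO$.
\item[(ii)] $|\lambda'|\le|\lambda|$.
\item[(iii)] $\rho^{-j}Pv\equiv r_j(v)$ for $v\in\Lambda_j$ and $-1\le j\le4$.
\end{enumerate}
The last coordinate may be rescaled freely.
\end{Prop}

\begin{proof}
Let $P$ be the projection onto the sum of the eigenlines of the $\lambda_s$, along the eigenline of $\lambda$. Let $0\le j\le4$. By Lemma~\ref{l.support}, $r_j$ vanishes on $\Lambda_j\cap\ker P$, so it factors through $P\Lambda_j$. This is a free $\cO$-module of rank at most $d-1$. As $r_j$ is surjective, it induces an isomorphism $P\Lambda_j/\fm P\Lambda_j\cong U_\kk$.

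Let $\mathbf u_{s,j}$ generate the intersection of $P\Lambda_j$ with the eigenline of $\lambda_s$. It does not lie in $\fm P\Lambda_j$, and its preimages in $\Lambda_j$ are annihilated by $(T_a-\lambda_s)(T_a-\lambda)$. By Lemma~\ref{l.support}, we can scale it by a unit so that $r_j(\mathbf u_{s,j})=\mathbf u_s$. The $\mathbf u_{s,j}$ then form a basis of $P\Lambda_j$. Since $r_{j+1}(\lambda_s\mathbf u_{s,j})=\mu_s\mathbf u_s$, we may take $\mathbf u_{s,j}=\rho_i^{\,j}\mathbf u_{s,0}$, where $U_i$ is the block of $s$.

Identify $\mathbf u_{s,0}$ with $\mathbf u_s$, and put $\tilde B\mathbf u_s=(\lambda_s/\rho_i)\mathbf u_s$. This gives the form of $T_a$, and (iii) for $j\ge0$. The case $j=-1$ follows by applying $T_a$. Since $\lambda$ does not have type $s$, there is no cancellation of leading terms in $\lambda_s-\lambda$. Thus $|\lambda_s-\lambda|\ge|\rho_i|$, which gives (i).

For (ii), extend $\partial=\partial/\partial\alpha$ to $\kk$, and then coefficientwise to $K$. We have $|\partial f|\le|f|$ and $\partial T_a=T_b$. Differentiate the eigenvector equation for $\lambda$ in the original coordinates and multiply by the dual left eigenvector. This shows that the lower right entry of $T_b$ is $\partial\lambda$. So $\lambda'=\lambda-\alpha\,\partial\lambda$.
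\end{proof}

By (iii), $PY_0\equiv J$ is invertible over $\cO$. We put
\[
Y:=Y_0(PY_0)^{-1}=\begin{pmatrix}\mathrm{Id}\\ \gamma\end{pmatrix},
\]
where $\gamma$ is a row vector. The columns of $Y$ lie in $\Lambda_0$. If $fY_0\equiv\psi$ for a linear form $\psi$ on $U_\kk$ that vanishes on $U_0$, then also $fY\equiv\psi J^{-1}=\psi$. We use this without further comment.

\section{Invariants}\label{sec.inv}

\subsection{The Fermat Equation}\label{ssec.fermat}

We compute the row $C$ twice, once from each end of the string.

\begin{Lem}\label{l.left}
After rescaling the last coordinate,
\[
C\rho^{\nu-1}\equiv\ell B_a^{-1}B_e .
\]
Moreover $|\lambda|<|\rho_i|$ for $1\le i\le h$.
\end{Lem}

\begin{proof}
Let $\phi$ be a linear form on $U_K$ and $\phi_*\in K$, with $\max(|\phi|,|\phi_*|)=1$. By \eqref{eq.X}, \eqref{eq.xstar} and $\beta(e)=0$,
\begin{equation}\label{eq.rows}
(\phi X+\phi_*x_*)\,T_c\,T_w\,(T_eY_0B_e^{-1})\equiv(\bar\phi B_c+\bar\phi_*\beta(c)\ell)\,B_w\qquad(w\in\LL^{\nu-2}).
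\end{equation}
The right side cannot vanish identically for both $c=e$ and $c=b$. So the $d$ rows of $X$ and $x_*$ are linearly independent. After rescaling, we can therefore write the last coordinate as $\xi=\phi X+\phi_*x_*$ with $\max(|\phi|,|\phi_*|)=1$.

The row $\xi T_a$ is annihilated by $T_a-\lambda$, and $\lambda$ has no type. The transposed Lemma~\ref{l.support}, applied to \eqref{eq.rows} with $c=a$, gives $\bar\phi B_a+\bar\phi_*\alpha\ell=0$. After rescaling by a unit, $\bar\phi_*=-1/\alpha$ and $\bar\phi=\ell B_a^{-1}$. This form vanishes on $U_0$, so \eqref{eq.X} and \eqref{eq.xstar} yield
\[
\xi T_{aw}Y\equiv0,\qquad\xi T_{ew}Y\equiv\ell B_a^{-1}B_eB_w\qquad(w\in\LL^{\nu-1}).
\]

The word $a^\nu$ gives $\lambda^\nu\gamma\equiv0$. By Proposition~\ref{p.normal}(ii), also $\lambda'\lambda^{\nu-1}\gamma\equiv0$. Now
\[
\xi\,T_a^k\,T_e\,T_a^{\nu-1-k}\,Y=\lambda^kC(\rho\tilde B)^{\nu-1-k}+\lambda'\lambda^{\nu-1}\gamma .
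\]
The case $k=0$ gives the first claim, and the case $k=1$ gives $\lambda C\rho^{\nu-2}\equiv0$. The form $\ell B_a^{-1}B_e$ is nonzero on each of $U_1,\dots,U_h$, so $|\lambda/\rho_i|<1$ for these blocks.
\end{proof}

At the right end we use the block $U_0$ to isolate the third term of \eqref{eq.q}. Define the row
\[
\eta:=\rho_0^{-2}\,\ell_0\,(PT_b-B_bB_e^{-1}PT_e),
\]
and write $\eta=(\eta_U,\eta_*)$ according to $K^d=U_K\oplus K$. Proposition~\ref{p.normal}(iii) gives
\[
\rho_0^{1-j}\eta v\equiv\ell_0\big(r_{j+1}(T_bv)-B_bB_e^{-1}r_{j+1}(T_ev)\big)\qquad(v\in\Lambda_j,\ -1\le j\le3).
\]
Together with \eqref{eq.bulk} and \eqref{eq.r2}, this shows
\begin{gather}
|\eta v|\le|\rho_0|^{j-1}\quad(v\in\Lambda_j,\ -1\le j\le 3),\qquad\text{with strict inequality for }j=2,3,\label{eq.eta1}\\
\eta T_cY\equiv\beta(c)\,\ell_\kappa .\label{eq.eta2}
\end{gather}

\begin{Lem}\label{l.right}
We have $|\lambda|<|\rho_0|$, and $|\rho_i|<|\rho_0|$ whenever $\kappa_i\ne0$. Moreover
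\[
\eta_U(\rho\tilde B-\lambda)\equiv\alpha\,\ell_\kappa\qquad\text{and}\qquad\eta_*C\equiv-\alpha\,\ell_\kappa B_a^{-1}B_e .
\]
\end{Lem}

\begin{proof}
Consider the linear forms on $U_K$
\[
f_j:=\eta T_a^jY=\eta_U(\rho\tilde B)^j+\eta_*\lambda^j\gamma,\qquad
\hat f_j:=f_{j+1}-\lambda f_j=\eta_U(\rho\tilde B-\lambda)(\rho\tilde B)^j .
\]
By \eqref{eq.eta1} and \eqref{eq.eta2},
\[
|f_0|\le|\rho_0|^{-1},\qquad f_1\equiv\alpha\ell_\kappa,\qquad|f_2|<|\rho_0|,\qquad|f_3|<|\rho_0|^2 .
\]
Fix $i$ with $\kappa_i\ne0$, and write $|\cdot|_i$ for the absolute value of the restriction to $U_i$. Then $|f_1|_i=1$ and $|\hat f_{j+1}|_i=|\rho_i|\,|\hat f_j|_i$.

Suppose that $|\lambda|\ge|\rho_0|$. Then $|\hat f_1|_i=|\lambda|$, so $|\hat f_2|_i=|\lambda\rho_i|>|\lambda|^2$ by Lemma~\ref{l.left}. But $|\hat f_2|\le\max(|f_3|,|\lambda f_2|)<|\lambda|^2$, a contradiction. Hence $|\lambda|<|\rho_0|$. It follows that $\hat f_0\equiv\alpha\ell_\kappa$, which is the first congruence. It also follows that $|\rho_i|=|\hat f_1|_i<|\rho_0|$.

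Next, $\eta_U\rho=\hat f_0\,(\tilde B-\lambda\rho^{-1})^{-1}$. The second factor has entries in $\cO$. On $U_1,\dots,U_h$ it reduces to $B_a^{-1}$, by Lemma~\ref{l.left}. Therefore
\[
\eta_U\rho\equiv\alpha\ell_\kappa B_a^{-1}\qquad\text{and}\qquad\eta_*\lambda\gamma=f_1-\eta_U\rho\tilde B\equiv0 .
\]
By Proposition~\ref{p.normal}(ii), also $\eta_*\lambda'\gamma\equiv0$. Finally, \eqref{eq.eta2} with $c=e$ reads
\[
0\equiv\eta T_eY=(\eta_U\rho)(\rho^{-1}PT_eY)+\eta_*C+\eta_*\lambda'\gamma .
\]
By Proposition~\ref{p.normal}(iii) and \eqref{eq.r2}, $\rho^{-1}PT_eY\equiv B_eJ^{-1}$. This gives the second congruence.
\end{proof}

\begin{Prop}\label{p.out}
If $q_\kappa\in W_{d,n}$, then $\kappa\in D_{h,\nu}$.
\end{Prop}

\begin{proof}
We may assume $\kappa\ne0$, so that $\eta_*\ne0$ by Lemma~\ref{l.right}. Comparing Lemmas~\ref{l.left} and~\ref{l.right} on $U_i$ gives
\[
\eta_*/\rho_i^{\nu-1}\equiv-\alpha\kappa_i\qquad(1\le i\le h).
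\]
Choose $\theta\in K$ with $\theta^{\nu-1}=-\eta_*/\alpha$. Then $\theta/\rho_i\in\cO$, and its reduction $z_i$ satisfies $z_i^{\nu-1}=\kappa_i$. In particular $z_i\in\C$. Taking an $i$ with $\kappa_i\neq0$, we see that $|\theta|=|\rho_i|<|\rho_0|$.

It remains to use the word $w_0$. For $w\in\LL^m$ we have
\[
\rho PT_wy\equiv r_{-1}(T_wy)=B_a^{-1}J\,\sR(aw).
\]
The $U_{h+1}$-component of the right side is $A_w\one$. By Nakayama's lemma, the $U_{h+1}$-component of $\rho P$ therefore maps $\Lambda_{-1}$ onto $\cO^N$. For $w=w_0$, the right side is $g$ plus a vector in the block $U_0$, by Lemma~\ref{l.ports}. So we can correct $T_{w_0}y$ by an element of $\fm\Lambda_{-1}$ to obtain $y_0\in\Lambda_{-1}$ such that the $U_{h+1}$-component of $Py_0$ is exactly zero. Since $|\theta/\rho_0|<1$, we get
\[
\theta Py_0=(\theta\rho^{-1})(\rho Py_0)\equiv-z_1g_1+z_2g_2+\dots+z_hg_h .
\]
By Lemma~\ref{l.right},
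\[
\theta\,\eta(T_a-\lambda)y_0=\eta_U(\rho\tilde B-\lambda)\,\theta Py_0\equiv\alpha\,(-z_1^\nu+z_2^\nu+\dots+z_h^\nu).
\]
On the other hand, \eqref{eq.eta1} for $j=0$ and $j=-1$ gives
\[
|\theta\,\eta(T_a-\lambda)y_0|\le|\theta|\max\big(|\rho_0|^{-1},\,|\lambda||\rho_0|^{-2}\big)=|\theta/\rho_0|<1 .
\]
Hence $z_1^\nu=z_2^\nu+\dots+z_h^\nu$.
\end{proof}

\subsection{Degrees}

\begin{proof}[Proof of Theorem~\ref{t.section}]
For $|\Sigma|=2$, combine Propositions~\ref{p.in} and~\ref{p.out}. The bounds on $h$ and $\nu$ are in Lemma~\ref{l.numbers} and \eqref{eq.nu}. For a larger alphabet, extend $q_\kappa$ by zero. A binary-valued HMP is an HMP over $\Sigma$, so Proposition~\ref{p.in} persists. Restriction to binary strings maps $W_{d,n}$ into its binary counterpart, so Proposition~\ref{p.out} persists too.
\end{proof}

For completeness we prove the part of the classical degree formula that we need.

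\begin{Lem}\label{l.degree}
A polynomial of degree less than $\nu(\nu-1)^{h-2}$ that vanishes on $D_{h,\nu}$ is zero.
\end{Lem}

\begin{proof}
Take generic $z_2,\dots,z_h$, and consider the line on which $\kappa_i=z_i^{\nu-1}$ for $i\ge2$. Multiplying each $z_i$ by a $(\nu-1)$-th root of unity $\varepsilon_i$ does not change the line. So $D_{h,\nu}$ contains the point of the line with $\kappa_1=z_1^{\nu-1}$ whenever $z_1^\nu=\sum_{i\ge2}\varepsilon_iz_i^\nu$. For fixed $\varepsilon$ this gives all $\nu$ solutions of
\[
\kappa_1^\nu=\Big(\sum_{i\ge2}\varepsilon_iz_i^\nu\Big)^{\nu-1}.
\]
By genericity, the right side is nonzero and determines $\varepsilon$ up to a common factor. Thus the line meets $D_{h,\nu}$ in at least $\nu(\nu-1)^{h-2}$ points. The polynomial vanishes on all these lines, and hence everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
The point $\kappa^\circ=(1,0,\dots,0)$ is not in $D_{h,\nu}$. By Theorem~\ref{t.section}, every system of equations for $Z$ contains a polynomial $f$ with $f(q_{\kappa^\circ})\ne0$. The polynomial $\kappa\mapsto f(q_\kappa)$ is nonzero and vanishes on $D_{h,\nu}$. Lemma~\ref{l.degree} gives
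\[
\deg f\ge\nu(\nu-1)^{h-2}\ge(5n/6)^{h-1}\ge\Delta(d,n).
\]

The variety $V_{\cH_d,n}$ is the closure of the image of an affine space of dimension $k=d^2+d(|\Sigma|-1)$ under polynomials of degree at most $2n$. By B\'ezout's inequality its degree is at most $(2n)^k$. An irreducible affine variety is the zero set of polynomials whose degrees do not exceed its own \cite{He}. This gives the upper bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.dist}]
In section~\ref{sec.family} we may replace $Q$ by $\varepsilon Q$ for any $\varepsilon>0$. Then $q_\kappa=p+\varepsilon p_\kappa$, where $p$ is the strictly positive distribution of the stationary HMP $(\pi,A,\one)$ and $p_\kappa$ does not depend on $\varepsilon$. For real $\kappa$, the form $p_\kappa$ is real. By the proof of Lemma~\ref{l.ports}, it vanishes on words that begin or end with $e$. For small $\varepsilon$ and all $\kappa\in[-1,1]^h$, the point $q_\kappa$ is therefore a strictly positive distribution with the same two marginals as $p$.

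For (a), take $q_{\kappa^\circ}$. By Lemma~\ref{l.degree}, every invariant of degree less than $\Delta(d,n)$ vanishes at all $q_\kappa$.

For (b), we have $h\ge3$, so $D_{h,\nu}$ is irreducible. Its points with small positive $z_i$ are Zariski dense in it. Suppose that a description used only polynomials of degree less than $\Delta(d,n)$. By Lemma~\ref{l.degree}, each of them, as a function of $\kappa$, either is zero or does not vanish identically on $D_{h,\nu}$. Choose a point of $D_{h,\nu}\cap(0,1)^h$ at which none of the latter vanishes. All signs are constant on a neighborhood of this point in $\R^h$. By Theorem~\ref{t.section}, a whole neighborhood then lies in the hypersurface $D_{h,\nu}$, which is impossible.
\end{proof}

\begin{Rem}
Three questions remain. Our argument does not decide Problem~\ref{pro} for $2\le d\le18$. It places the exponent of $n$ between a linear and a quadratic function of $d$, but does not determine its order. It also uses the two ends of the string, so it does not apply to the periodic (trace) model of \cite{CMS}.
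\end{Rem}

\end{document}
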